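# A single retraction explains the topological obstruction in shallow ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conservation laws confine the gradient flow of a shallow ReLU network to an invariant set chosen at initialization. Nurisso, Leroy and Vaccarino computed the Betti numbers of this set and determined which of its connected components are related by the network's symmetries. We give a simpler proof of both theorems, in full generality, from one deformation. In each neuron, remove the same amount from the squared lengths of the input and output weight vectors until one of them vanishes. This respects the conservation laws and ends on a product of spheres, whose Betti numbers are found by counting cells. No classification of quadrics or Künneth formula is needed, and singular invariant sets require no separate treatment. The endpoints of the deformation also close a gap in the original proof of the second theorem.

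## 1 Introduction

A network trained by gradient flow keeps a record of its initialization. If the activation is homogeneous, the squared lengths of the input and output weight vectors of the $k$-th hidden neuron differ by a constant $c_k$ at all times [4]. Training thus takes place in an *invariant set* $\mathcal H(c)$, and a minimum in the wrong connected component of this set is out of reach.

Nurisso, Leroy and Vaccarino [1] made this obstruction quantitative for networks with one hidden layer, $d$ inputs and $e$ outputs. By their main theorem, if $c$ has $l_+$ positive and $l_-$ negative entries, the Betti numbers of $\mathcal H(c)$ are the coefficients of
$$(1+x^{d-1})^{l_+}(1+x^{e-1})^{l_-}.$$
Their second theorem decides when one component can be carried into another by rescaling and permuting neurons.

In this note, we derive both results from the fact that a difference of two numbers is unchanged when the smaller one is subtracted from both.

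**Main contributions.** The two theorems are due to [1]. Our contribution lies in their proofs.

1. We retract $\mathcal H(c)$ onto a product of spheres by one formula, which does not involve $c$. This gives the Betti numbers for all $d$, $e$ and $c$.
2. We obtain the connected components and their behavior under symmetries from the same retraction, with no further topological construction.
3. We show by an example that one step in the original proof of the second theorem fails. Our proof avoids that step.

## 2 Related work

The conservation law goes back to Saxe et al. [5] for linear networks and to Du et al. [4] for homogeneous activations. Boursier et al. [6] and Boursier and Flammarion [7] use it to show that certain output weights keep their sign during training.

The closest work is [1], which contains the simplest earlier proof known to us. It factors $\mathcal H(c)$ into quadrics and studies these in three cases, through two diffeomorphisms and a contraction. It then applies the Künneth formula within each factor and across the factors. Two of its constructions are, up to a change of time, special cases of our deformation: the contraction of a quadric with $c_k=0$, and the curves used when $e=1$ and $c_k<0$ [1, Appendices D.2 and D.4]. Our observation is that they belong to one homotopy of the whole parameter space, which makes the other constructions unnecessary.

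Later work treats networks on directed acyclic graphs. Nurisso et al. [2] write the conservation laws as linear equations in the squared weights. They characterize connectedness using network flows and the theory of coaxial quadrics [8], where passing to squared coordinates is a standard device. We use the same device. Leroy et al. [3] compare different invariant sets, and show that the weights of a dead neuron range over a sphere of radius $\sqrt{|c_k|}$. These are the spheres on which our deformation ends.

The homology of a product of spheres is classical [9]. We include a short proof by a standard symmetry argument and claim no novelty for it.

## 3 Setup and preliminaries

### 3.1 The network and its symmetries

Fix $d,e,l\ge1$ and a positively homogeneous activation $\sigma$, such as ReLU. Hidden neuron $k$ has input weights $u_k\in\mathbb R^d$ and output weights $v_k\in\mathbb R^e$, and the network computes
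$$f(x;\theta)=\sum_{k=1}^l v_k\,\sigma(u_k^\top x),\qquad \theta=(u_k,v_k)_{k=1}^l\in\Theta:=(\mathbb R^d\times\mathbb R^e)^l.$$
In the notation of [1], the $u_k$ are the rows of $W^{(1)}$ and the $v_k$ are the columns of $W^{(2)}$.

The function $f$ is unchanged by a *permutation* of the neurons, and by a *rescaling* $(u_k,v_k)\mapsto(\alpha u_k,\alpha^{-1}v_k)$ with $\alpha>0$. We write $\theta\overset{\mathrm{rp}}{\sim}\theta'$ if finitely many such operations turn $\theta$ into $\theta'$.

### 3.2 The invariant set and its core

For $c\in\mathbb R^l$, the *invariant set* is
$$\mathcal H(c)=\{\theta\in\Theta:\ \|u_k\|^2-\|v_k\|^2=c_k\ \text{ for all }k\}.$$
Its invariance under gradient flow motivates the definition but plays no part in the proofs. We denote by $l_+$ and $l_-$ the numbers of positive and negative entries of $c$. Zero entries are allowed throughout.

**Definition 1 (Core).** Let $m_k(\theta)=\min\{\|u_k\|^2,\|v_k\|^2\}$. The *core* $\mathcal K(c)$ is the set of $\theta\in\mathcal H(c)$ with $m_k(\theta)=0$ for every $k$.

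Two numbers are determined by their difference and their minimum, so the core is given by
$$\|u_k\|^2=\max\{c_k,0\},\qquad \|v_k\|^2=\max\{-c_k,0\}\qquad(k=1,\dots,l).\tag{1}$$
Each vector is thus either zero or free to move on its own sphere, and
$$\mathcal K(c)\cong(S^{d-1})^{l_+}\times(S^{e-1})^{l_-}.\tag{2}$$
Here $S^0$ consists of two points, and an empty product is one point.

## 4 Topology of the invariant set

We now show that the core carries all the homology of $\mathcal H(c)$. The textbook facts we use are stated in Appendix A.

**Shrinking to the core.** For a vector $z$ and a number $0\le\tau\le\|z\|^2$, let $z\ominus\tau$ be the result of lowering the squared length of $z$ by $\tau$ along its own ray:
$$z\ominus\tau=\sqrt{\|z\|^2-\tau}\;\frac{z}{\|z\|}\quad(z\ne0),\qquad 0\ominus0=0.$$
For $t\in[0,1]$, define
$$h_t(\theta)=\big(u_k\ominus t\,m_k(\theta),\ \ v_k\ominus t\,m_k(\theta)\big)_{k=1}^l.\tag{3}$$

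**Proposition 1.** *For every $c\in\mathbb R^l$, the maps $h_t$ form a deformation retraction of $\mathcal H(c)$ onto $\mathcal K(c)$.*

The verification is in Appendix B.1. In the quadrant with coordinates $(\|u_k\|^2,\|v_k\|^2)$, each neuron slides down a line of slope one until it meets an axis.

**Counting holes.** Recall that the *Poincaré polynomial* of a space $X$ is $p_X(x)=\sum_n\beta_n(X)x^n$, where the Betti number $\beta_n(X)$ is the rank of $H_n(X;\mathbb Z)$. The following classical formula is proven in Appendix B.2 by counting cells.

**Lemma 1.** *For integers $n_1,\dots,n_r\ge0$, the Poincaré polynomial of $S^{n_1}\times\dots\times S^{n_r}$ is $\prod_{i=1}^r(1+x^{n_i})$.*

The main theorem is now immediate.

**Theorem 1** ([1, Theorem 1]). *For all $d,e,l\ge1$ and all $c\in\mathbb R^l$,*
$$p_{\mathcal H(c)}(x)=(1+x^{d-1})^{l_+}(1+x^{e-1})^{l_-}.$$

*Proof.* By Proposition 1, $\mathcal H(c)$ and $\mathcal K(c)$ have the same homology. Apply Lemma 1 to (2). ∎

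**Connected components.** The obstruction to training is measured by the constant term.

**Corollary 1** ([1, Corollary 1]). *The number of connected components of $\mathcal H(c)$ is $1$ if $d,e>1$; $2^{l_+}$ if $d=1<e$; $2^{l_-}$ if $e=1<d$; and $2^{l_++l_-}$ if $d=e=1$.*

*Proof.* These are the values of $\beta_0$, the number of path components. Each path component is the preimage under $h_1$ of a path component of the manifold $\mathcal K(c)$. It is therefore open and closed in $\mathcal H(c)$, and so is a connected component. ∎

From now on, let $d>1$ and $e=1$. Following [1], we call the neurons indexed by $N=\{k:c_k<0\}$ *pathological*. They satisfy $v_k^2\ge-c_k>0$, so the sign vector
$$s(\theta)=(\operatorname{sign}v_k)_{k\in N}\in\{\pm1\}^N$$
is well defined and continuous on $\mathcal H(c)$.

**Proposition 2** (cf. [1, Proposition 3]). *The connected components of $\mathcal H(c)$ are the $2^{l_-}$ level sets of $s$, and each of them meets the core.*

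The proof, in Appendix B.3, consists of moving a parameter to the core.

## 5 Accounting for the symmetries

Different components may contain the same networks, up to the order and scale of their neurons. The second theorem of [1] says when this happens.

**Theorem 2** ([1, Theorem 2]). *Let $d>1$, $e=1$ and $c\in\mathbb R^l$. For connected components $C,C'$ of $\mathcal H(c)$ with sign vectors $s,s'$, the following are equivalent:*

1. *every $\theta\in C$ satisfies $\theta\overset{\mathrm{rp}}{\sim}\theta'$ for some $\theta'\in C'$;*
2. *$\sum_{k\in N}s_k=\sum_{k\in N}s'_k$.*

The proof is in Appendix B.4. To pass from the first statement to the second, we test it on a point of the core. There the pathological neurons are exactly those with a nonzero output weight, a property that the symmetries respect.

**Corollary 2.** *Statement 1 defines an equivalence relation on the connected components of $\mathcal H(c)$, with $1+l_-$ classes.*

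*Proof.* By Theorem 2, two components are related exactly when their sign vectors have equally many positive entries. By Proposition 2, this number takes each of the values $0,\dots,l_-$. ∎

## 6 A two-neuron example

**Setup.** The choice of a special test point in Theorem 2 matters. Let $d=l=2$, $e=1$ and $c=(-3,3)$, and consider
$$\theta:\quad u_1=(1,0),\ v_1=2,\qquad u_2=(0,2),\ v_2=-1.$$
Swap the neurons, then rescale the first by $1/2$ and the second by $2$. This gives
$$\theta':\quad u'_1=(0,1),\ v'_1=-2,\qquad u'_2=(2,0),\ v'_2=1.$$
Both parameters lie in $\mathcal H(c)$ and $\theta\overset{\mathrm{rp}}{\sim}\theta'$, yet $s(\theta)=+1$ and $s(\theta')=-1$.

**Consequences.** The proof in [1, Appendix D.6] takes an arbitrary equivalent pair in $\mathcal H(c)$ and concludes that their sign vectors are rearrangements of each other. The example shows that this step fails, because a rescaling can make a neuron pathological. The theorem remains true because statement 1 concerns every point of $C$, including those of the core.

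The example also affects the count of *effective components* in [1, Corollary 3]. There, $\mathrm{Eff}(\theta)$ is the union of the components containing a parameter equivalent to $\theta$. For the $\theta$ above, this is all of $\mathcal H(c)$. For a point of the core it is a single component, by the argument of Appendix B.4. These sets can therefore overlap without coinciding, and the count $1+l_-$ should be understood as in Corollary 2.

## 7 Conclusions

One homotopy accounts for the Betti numbers of the invariant set, its connected components, and their classification under symmetries. The table compares the ingredients of the two approaches.

| Result | Proof in [1] | Proof here |
|---|---|---|
| Betti numbers | Factorization into quadrics; three cases, with two diffeomorphisms and a contraction; Künneth formula | The homotopy (3); a count of cells |
| Components | A lemma on path-connectedness; new curves, concatenated neuron by neuron | The same homotopy |
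| Symmetries | A commutation lemma; a quartic equation and its degenerate cases; the step discussed in Section 6 | One point of the core; the intermediate value theorem |

The argument also applies to sets that do not come with a factorization. For instance, $h_t$ never increases $\|\theta\|$, and $\|\theta\|$ is constant on the core by (1). Hence every nonempty set $\mathcal H(c)\cap\{\|\theta\|\le R\}$ contains the core and deformation retracts onto it, so it has the Poincaré polynomial of Theorem 1.

## 8 Limitations

Like the theorems it proves, the argument concerns one hidden layer. In a deeper network a weight can belong to two hidden neurons, and shortening it for one disturbs the conservation law of the other. Connectedness in that setting is treated in [2].

The retraction describes $\mathcal H(c)$ up to homotopy. This is all that Theorems 1 and 2 require, but it does not recover the homeomorphism types of the individual quadrics found in [1, Proposition 2].

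## A Primer on topology

We use the following facts from [9, Chapter 0 and Sections 2.1–2.2].

**Deformation retractions.** A deformation retraction of $X$ onto $K\subseteq X$ is a family of maps $h_t:X\to X$, $t\in[0,1]$, jointly continuous in $t$ and the point, such that $h_0$ is the identity, $h_1(X)\subseteq K$, and every $h_t$ fixes $K$ pointwise. If one exists, $X$ and $K$ have isomorphic homology.

**Cells.** A product of finite CW complexes is a CW complex whose cells are the products of cells. The homology of a CW complex is that of a chain complex with one free generator in degree $n$ for each $n$-cell. Its boundary operator $\partial$ commutes with the action of cellular maps. A cellular map that restricts to a reflection on a cell $E\cong\mathbb R^n$, $n\ge1$, sends the generator $E$ to $-E$, since a reflection has degree $-1$.

## B Proofs

### B.1 Proof of Proposition 1

Formula (3) is well defined because $t\,m_k$ is at most $\|u_k\|^2$ and at most $\|v_k\|^2$. The map $(z,\tau)\mapsto z\ominus\tau$ is continuous where $z\neq0$ by its formula, and at $z=0$ because $\|z\ominus\tau\|\le\|z\|$. Since $m_k$ is continuous, so is $(t,\theta)\mapsto h_t(\theta)$.

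The map $h_t$ lowers both $\|u_k\|^2$ and $\|v_k\|^2$ by $t\,m_k$. Their difference is unchanged, so $h_t$ maps $\mathcal H(c)$ into itself. Their minimum becomes $(1-t)m_k$, so $h_1$ maps $\mathcal H(c)$ into $\mathcal K(c)$. Finally, nothing is subtracted if $t=0$ or $\theta\in\mathcal K(c)$, so in these cases $h_t(\theta)=\theta$. ∎

### B.2 Proof of Lemma 1

Write each sphere as the union of two cells, $S^{n_i}=\mathbb R^{n_i}\cup\{\infty\}$. The product has one cell $E_I$ for each $I\subseteq\{1,\dots,r\}$, consisting of the points whose $i$-th entry is finite exactly when $i\in I$. Its dimension is $n_I=\sum_{i\in I}n_i$. Since $\sum_Ix^{n_I}=\prod_i(1+x^{n_i})$, it suffices to show that $\partial=0$.

Let $a$ be the coefficient of $E_J$ in $\partial E_I$, where $n_J=n_I-1$. As the dimensions differ, some $i$ with $n_i\ge1$ lies in exactly one of $I$ and $J$. Let $\rho$ negate one coordinate of $\mathbb R^{n_i}$, fixing $\infty$ and the other factors. It reflects the cells whose index set contains $i$ and fixes the remaining cells pointwise. It therefore multiplies every generator by a sign, with opposite signs for $E_I$ and $E_J$. Comparing the coefficients of $E_J$ in $\partial\rho_*E_I=\rho_*\partial E_I$ gives $a=-a$, so $a=0$. ∎

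### B.3 Proof of Proposition 2

The continuous map $s$ takes values in a discrete set, so it is constant on connected sets. In particular, the path $t\mapsto h_t(\theta)$ joins $\theta$ to the core within a level set of $s$. By (1), each level set meets the core in a copy of $(S^{d-1})^{l_+}$, which is nonempty and, since $d>1$, path-connected. Every level set is therefore nonempty and path-connected, and is a connected component. ∎

### B.4 Proof of Theorem 2

*1 implies 2.* By Proposition 2, we can choose $\theta\in C\cap\mathcal K(c)$. Let $\theta'\in C'$ be equivalent to it. By (1), $\theta$ has exactly $l_-$ nonzero output weights, and their signs are $s$. Rescalings and permutations preserve the number of positive and the number of negative output weights, so $\theta'$ also has exactly $l_-$ nonzero ones. Since $\theta'\in\mathcal H(c)$, the $l_-$ output weights indexed by $N$ are nonzero, and hence they are the only nonzero ones. Thus $s'$ is a rearrangement of $s$, and the sums agree.

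*2 implies 1.* Let $\theta\in C$. Equal sums mean that $s'$ is a rearrangement of $s$, so we can permute the pathological neurons among themselves to make their signs $s'$. The neuron $(u,v)$ now in position $k\in N$ has $v\ne0$. The continuous function
$$\alpha\mapsto\alpha^2\|u\|^2-\alpha^{-2}v^2\qquad(\alpha>0)$$
tends to $-\infty$ as $\alpha\to0$, and to $0$ or $+\infty$ as $\alpha\to\infty$. It therefore takes the value $c_k<0$ at some $\alpha$. Rescale each such neuron by its $\alpha$, and leave the neurons outside $N$ untouched. The result is equivalent to $\theta$, lies in $\mathcal H(c)$ and has sign vector $s'$. By Proposition 2, it belongs to $C'$. ∎

## C Including biases

With hidden biases $b_k\in\mathbb R$ and an output bias $b'\in\mathbb R^e$, the invariant set is defined by $\|u_k\|^2+b_k^2-\|v_k\|^2=c_k$, and $b'$ is unconstrained. Apply (3) with $(u_k,b_k)\in\mathbb R^{d+1}$ in place of $u_k$, and send $b'$ to $(1-t)b'$. This is a deformation retraction onto a copy of $(S^d)^{l_+}\times(S^{e-1})^{l_-}$. Lemma 1 then gives the Poincaré polynomial
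$$(1+x^d)^{l_+}(1+x^{e-1})^{l_-}$$
for every $c\in\mathbb R^l$, which recovers the formula of [1, Appendix E].
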